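\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{The Price of Contexts in Fair Bandits: Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that shares tasks among people can use contexts to match each task to the right person, but it learns more slowly if the contexts turn out to be irrelevant. We study this conflict in the fair contextual bandit model of Chen et al., with $M$ contexts, $K$ arms, $T$ rounds of adaptively chosen losses, and a minimum selection rate $v$ for every arm. Suppose that the regret against context-free fair policies must be $O(\sqrt{aTMK})$, where $a\in[1/M,1]$. We prove that the optimal regret against all fair policies is then
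\[
\Theta\Bigg(\min\Bigg\{T,\ \sqrt{TM\sum_{i=1}^K\frac{1}{a+iv}}\Bigg\}\Bigg),
\]
with universal constants. A stricter fairness constraint therefore makes contexts cheaper. At $a=1/M$, the optimal regret falls from $M\sqrt{TK}$ without fairness to $\sqrt{TMK\ln\min\{M,K\}}$ when $v$ is of order $1/K$. For $M\ge K$ this is the bound of Chen et al., logarithm included. The benefit of fairness disappears as soon as the baseline may distinguish two groups of contexts.
\end{abstract}

\section{Introduction}

Consider a robot that hands parts to $K$ workers and has promised each of them at least a fraction $v$ of the parts. It can keep one performance record per worker, or a separate record for each of $M$ kinds of part. The second choice pays off when the workers have different skills. Otherwise it only spreads the data more thinly.

Chen et al.~\cite{chen} model this task as a contextual bandit with a fairness constraint. Their algorithm, Fair CB, has regret $O(\sqrt{TMK\ln K})$. In simulations and a user study they compare it with a fair baseline that ignores contexts, and find that its advantage grows with the differences in the users' skills. Their theory does not cover this comparison. When contexts are irrelevant, the regret of Fair CB can exceed that of the baseline by a factor of order $\sqrt M$ (Proposition~\ref{prop:faircb}).

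Can a fair learner use contexts without paying for them when they are useless? We determine the best possible trade-off, up to universal constants, for all $M,K\ge2$, all horizons and all fairness levels. It has three consequences, stated here for large $T$.

\begin{enumerate}
\item \emph{Fairness lowers the price of contexts.} Require regret $O(\sqrt{TK})$ against context-free fair policies. The optimal regret against all fair policies is then of order $M\sqrt{TK}$ for $v\le 1/(MK)$. It decreases to $\sqrt{TMK\ln\min\{M,K\}}$ as $v$ grows to order $1/K$.
\item \emph{The guarantee of Fair CB can be improved in two ways, but not in both at once.} Let $M\ge K$ and $v\ge1/(2K)$. One can remove the factor $\sqrt{\ln K}$. One can instead keep the bound and reduce the regret against context-free policies to $O(\sqrt{TK})$. Every learner that does the latter has regret $\Omega(\sqrt{TMK\ln K})$.
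\item \emph{The benefit is confined to context-free baselines.} If the baseline may use a coarse version of the context, even a single bit, then for every $v$ the worst-case trade-off is the same as with no fairness constraint.
\end{enumerate}

The main work is the lower bound. It hides profitable context--arm pairs in such a way that the learner's observations have exactly the same distribution as when no such pairs exist.

\section{Problem Definition}\label{sec:problem}

We use the model of~\cite{chen}. Fix $M,K\ge 2$, a horizon $T$, a fairness level $v\in[0,1/K]$, and a distribution $q$ on the contexts $[M]$. The learner knows all of these (Section~\ref{sec:unknown} treats unknown $q$). A \emph{policy} $P=(p^1,\dots,p^M)$ gives a distribution $p^j\in\Delta_K$ over arms for each context. The fair policies form the convex set
\[
\Omega=\Big\{P:\ \sum_{j=1}^M q(j)p^j(i)\ge v\ \text{ for all } i\in[K]\Big\}.
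\]
Let $H_t$ be the list of contexts, arms and losses observed before round $t$. A learner maps $H_t$ to a policy $P_t$, and is \emph{fair} if $P_t\in\Omega$ always. Round $t$ proceeds as follows.
\begin{enumerate}
\item A context $j_t\sim q$ is drawn independently of the past.
\item An adversary, who knows the learner, $H_t$ and $j_t$, picks $l_t\in[0,1]^K$, possibly at random.
\item The learner sees $j_t$, draws $i_t\sim p_t^{j_t}$, and observes only $l_t(i_t)$.
\end{enumerate}

To describe the baseline, fix a partition of the contexts into $M_0$ nonempty groups. Let $\Omega_0$ be the set of policies in $\Omega$ that are constant on each group. The main case is $M_0=1$, which gives the context-free policies used by the baseline in~\cite{chen}. We measure two regrets:
\[
\Reg=\max_{P_*\in\Omega}\E\sum_{t=1}^T\inner{p_t^{j_t}-p_*^{j_t},l_t},
\qquad
\Reg_0=\max_{P_*\in\Omega_0}\E\sum_{t=1}^T\inner{p_t^{j_t}-p_*^{j_t},l_t}.
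\]
Given $a\in[M_0/M,1]$, the goal is to minimize $\Reg$ subject to $\Reg_0=O(\sqrt{aTMK})$ against every adversary. At one end of this range the learner pays for $M_0$ contexts, and at the other for all $M$.

Our bounds are stated in terms of
\[
u=\begin{cases}v&\text{if }M_0=1,\\0&\text{if }M_0\ge2,\end{cases}
\qquad\qquad
\Lambda=\Lambda(u,a)=\sum_{i=1}^K\frac1{a+iu}.
\]
Every policy in $\Omega_0$ plays every arm with probability at least $u$ in every context. We will use the inequalities
\begin{equation}\label{eq:Lambda}
\frac K2\le\Lambda\le\frac Ka,
\qquad
\ln(1+z)\le u\Lambda\le2\ln(1+z),
\qquad\text{where } z=\frac{Ku}{a+u}.
\end{equation}
The first pair holds because $a\le a+iu\le2$. For the second, note that $\ln(1+z)=\int_1^{K+1}\frac{u\,ds}{a+su}$, and that $\frac1{a+su}\le\frac1{a+iu}\le\frac2{a+su}$ for $s\in[i,i+1]$.

\section{Background}

\noindent\textbf{Fair Bandits.}
Minimum selection rates were studied for stochastic bandits in~\cite{li,claure,patil}. Chen et al.~\cite{chen} added contexts and adversarial losses, and proved upper bounds on $\Reg$. The observation that such constraints supply free exploration has appeared before. Baudry et al.~\cite{baudry} exploit it for stochastic bandits with revenue guarantees, and Ben Yahmed et al.~\cite{benyahmed} show that it can fail when the guarantees are aggregated over contexts. These works consider a single comparator class. We quantify what this exploration is worth when competing with two classes at once.

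\medskip
\noindent\textbf{Model Selection.}
Lattimore~\cite{lattimore} showed that favoring one arm of a bandit forces large regret against the others. Foster et al.~\cite{foster} asked whether a contextual bandit learner can adapt to nested policy classes. Marinov and Zimmert~\cite{marinov} gave a negative answer, which is the closest lower bound to ours. In our notation, their adaptive construction gives $\Reg_0\cdot\Reg=\Omega(TMK)$ for the worst-case regrets when $v=0$ and $K\ge3$, with contexts that the adversary chooses in response to the learner. Their constructions with i.i.d.\ contexts use specially designed policy classes. Our case $u=0$ gives the same product with i.i.d.\ contexts, all fair policies as comparators, and $K\ge 2$. Our case $u>0$ shows that fairness breaks the product bound, and identifies what replaces it.

\medskip
\noindent\textbf{Protecting a Baseline.}
Even-Dar et al.~\cite{evendar} obtain small regret against a fixed mixture of experts by taking risks only after accumulating gains. M\"uller et al.~\cite{muller} carry this idea to bandits. For one known strategy with all probabilities at least $v$, they obtain constant regret against that strategy and $\tilde O(\sqrt T/v)$ regret overall, together with a two-arm lower bound of order $\sqrt{T/v}$. Hu et al.~\cite{hu} close this gap up to logarithmic factors. Their budgets are smaller than ours, and neither result implies the other. Our baseline is a class whose best member must be learned, and our bounds determine the joint dependence on $M$, $K$, $v$ and the budget with no logarithmic gap.

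\section{Algorithm}\label{sec:algorithm}

All algorithms in this section are built from Follow-the-Regularized-Leader (FTRL) and the importance-weighted estimates of~\cite{auer}:
\[
\hat l_t(i)=\frac{l_t(i)}{p_t^{j_t}(i)}\one\{i_t=i\},
\qquad
\hat L_t(P)=\sum_{s\le t}\inner{p^{j_s},\hat l_s}.
\]
Fair CB plays the minimizer over $\Omega$ of $\hat L_{t-1}(P)+\frac1\eta\sum_{j,i}p^j(i)\ln p^j(i)$, with $\eta=\sqrt{M\ln K/(TK)}$. We first check that it pays for contexts even when they carry no information.

\begin{proposition}\label{prop:faircb}
Let $q$ be uniform and $v\le1/(2K)$. There is a loss vector, the same in all rounds and contexts, on which Fair CB has $\Reg_0\ge2^{-11}\min\{T,\sqrt{TMK\ln K}\}$.
\end{proposition}

\begin{proof}
Give arm 1 loss $0$ and the other arms loss $\delta=2^{-8}\min\{1,\sqrt{MK\ln K/T}\}$. Comparing $P_t$ with the uniform policy $U\in\Omega$ gives $\sum_j\mathrm{KL}(p_t^j\,\|\,\mathrm{unif})\le\eta\hat L_{t-1}(U)$. Let $r=\E\,p_t^{j_t}(1)$. By convexity and data processing, the binary divergence satisfies
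\[
\mathrm{kl}(r\,\|\,1/K)\le\eta\delta T/M\le2^{-8}\ln K.
\]
This implies $r\le1/K+1/8$: use Pinsker's inequality if $\ln K\le8$, and $\mathrm{kl}(r\,\|\,1/K)\ge r\ln K-\ln2$ otherwise. A context-free fair policy can give arm 1 probability $1-(K-1)v\ge1/K+1/4$. Each round therefore contributes at least $\delta/8$ to $\Reg_0$.
\end{proof}

Our algorithm has two phases. The first phase mixes a baseline learner $X$ with a contextual learner $Y$, and a third learner $W$ chooses the weight on $Y$ from $[a/2,1/2]$. Once the mixture is far enough ahead of every baseline policy, the second phase spends this lead on a fresh contextual learner. Spending an accumulated lead is the idea of~\cite{evendar,muller}, and learning the mixing weights is as in~\cite{corral}.

In the first phase, an arm to which $Y$ gives probability $y$ is played with probability at least $(u+ay)/2$. We fit the regularizer to this rate. Define $\psi_{u,a}$ on $[0,1]$ by
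\begin{equation}\label{eq:psi}
\psi_{u,a}(1/K)=\psi_{u,a}'(1/K)=0,
\qquad
\psi_{u,a}''(y)=\frac1{(y+1/K)(u+ay)}.
\end{equation}
Replacing the entropy to obtain the right logarithmic factor follows~\cite{audibert,eldowa}.

Write $\mathrm{FTRL}(C,\psi,\eta)$ for the rule
\[
y_t=\argmin_{y\in C}\ \sum_{s<t}\inner{y,g_s}+\frac1\eta\sum_k\psi(y(k)),
\]
where $g_s$ are the loss vectors it has received. On $\Omega$ there is one coordinate per context and arm, and on $\Omega_0$ there is one per group and arm. To feed $\hat l_t$ to such a learner, we place it in the coordinates of the current context or group and put zeros elsewhere. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{Fair contextual learning with a protected baseline}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} budget parameter $a\in[M_0/M,1]$. Set $G=3\sqrt{TMK}$.
\State \textbf{Define:} $X=\mathrm{FTRL}\big(\Omega_0,\psi_{0,1},\sqrt{M_0K/T}\big)$ and $Y=\mathrm{FTRL}\big(\Omega,\psi_{u,a},\sqrt{M\Lambda/T}\big)$
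\State \textbf{Define:} $W=\mathrm{FTRL}\big(\{(1-\alpha,\alpha):a/2\le\alpha\le1/2\},\ y\ln y,\ 1/\sqrt T\big)$
\For{$t=1,\dots,T$}
\State Get $X_t$, $Y_t$ and $(1-\alpha_t,\alpha_t)$ from the three learners
\State Set $P_t=(1-\alpha_t)X_t+\alpha_tY_t$, see $j_t$, and draw $i_t\sim p_t^{j_t}$
\State Feed $\hat l_t$ to $X$ and $Y$, and feed $\big(\langle x_t^{j_t},\hat l_t\rangle,\langle y_t^{j_t},\hat l_t\rangle\big)$ to $W$
\State \textbf{if} $\sum_{s\le t}l_s(i_s)\le\min_{P\in\Omega_0}\hat L_t(P)-G$ \textbf{then} leave the loop \label{line:test}
\EndFor
\State Play any remaining rounds with a fresh copy of $\mathrm{FTRL}\big(\Omega,\psi_{0,1},\sqrt{MK/T}\big)$, fed with $\hat l_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $q$, Algorithm~\ref{alg} is fair, and against every adversary it satisfies
\[
\Reg_0\le8\sqrt{aTMK}
\qquad\text{and}\qquad
\Reg\le22\sqrt{TM\Lambda}.
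\]
\end{theorem}

The proof uses a standard FTRL inequality. We allow the decision set to shrink, which is needed only in Section~\ref{sec:unknown}.

\begin{lemma}\label{lem:ftrl}
Let $\psi$ be $y\ln y$ or a function of the form~\eqref{eq:psi}, and let $h=1/\psi''$. Let $C_1\supseteq C_2\supseteq\cdots$ be compact convex subsets of $[0,1]^d$, each containing a point with positive coordinates. Suppose that $\Psi(y)=\sum_k\psi(y(k))$ varies by at most $R$ on $C_1$. If FTRL uses $C_t$ in round $t$ and all $g_t$ are nonnegative, then for every $N$ and $y\in C_N$,
\[
\sum_{t\le N}\inner{y_t-y,g_t}\le\frac R\eta+\frac\eta2\sum_{t\le N}\sum_kh(y_t(k))\,g_t(k)^2 .
\]
\end{lemma}

\begin{proof}
We may take $C_{N+1}=C_N$. Either $\psi$ is smooth on $[0,1]$, or $\psi'(0)=-\infty$ and all iterates have positive coordinates. Let $F_t$ be the objective minimized by $y_t$, and let $D$ be the Bregman divergence of $\Psi$. First-order optimality gives $F_t(y_{t+1})\ge F_t(y_t)+D(y_{t+1},y_t)/\eta$. Hence
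\[
\inner{y_t,g_t}\le F_{t+1}(y_{t+1})-F_t(y_t)+\Big[\inner{y_t-y_{t+1},g_t}-D(y_{t+1},y_t)/\eta\Big].
\]
A coordinate that does not decrease contributes at most $0$ to the bracket. Since $h$ is nondecreasing, a coordinate $k$ that decreases by $b$ contributes at most
\[
b\,g_t(k)-\frac{b^2}{2\eta h(y_t(k))}\le\frac\eta2h(y_t(k))g_t(k)^2 .
\]
Sum over $t$ and use $F_{N+1}(y_{N+1})\le F_{N+1}(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each $P_t$ is a convex combination of members of $\Omega$, so the algorithm is fair. Since $\psi'_{0,1}(0)=-\infty$, every arm has positive probability in both phases, and the estimates are unbiased.

\emph{Range of the regularizer.} The function $\psi_{u,a}$ is convex and nonnegative. Substituting $s=1/y$ gives
\[
\psi_{u,a}(1)\le\int_{1/K}^1\frac{dy}{y(u+ay)}=\int_1^K\frac{ds}{a+su}\le\Lambda .
\]
Since $y/(u+ay)$ is nondecreasing, we also have
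\[
\psi_{u,a}(0)=\int_0^{1/K}y\,\psi_{u,a}''(y)\,dy\le\frac1{a+Ku}\le\frac\Lambda K .
\]
A convex function on $\Delta_K$ is maximized at a vertex, so $0\le\sum_i\psi_{u,a}(p(i))\le2\Lambda$ for $p\in\Delta_K$. For $\psi_{0,1}$ this bound is $2\Lambda(0,1)=2K$.

\emph{The second phase.} Here $R=2MK$. The inner sum in Lemma~\ref{lem:ftrl} has conditional expectation at most $\sum_i(p_t^{j_t}(i)+1/K)=2$. Given the first phase, the expected regret of the second phase against any $P_*\in\Omega$ is therefore at most $3\sqrt{TMK}=G$.

\emph{The first phase.} Let $\tau$ be its last round. Let $Z_X,Z_Y,Z_W\ge0$ be the right sides of Lemma~\ref{lem:ftrl} for the three learners, with $N=\tau$. Dropping the indices $t$ and $j_t$, we have $p(i)\ge x(i)/2$ and $p(i)\ge(u+ay(i))/2$. The conditional expectations of the three inner sums are thus at most
\[
\sum_i\frac{(x(i)+\frac1K)x(i)}{p(i)}\le4,\qquad
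\sum_i\frac{(y(i)+\frac1K)(u+ay(i))}{p(i)}\le4,\qquad
\sum_i\frac{(1-\alpha)x(i)^2+\alpha y(i)^2}{p(i)}\le2 .
\]
With the chosen learning rates,
\begin{equation}\label{eq:Z}
\E Z_X\le4\sqrt{TM_0K},\qquad \E Z_Y\le4\sqrt{TM\Lambda},\qquad \E Z_W\le2\sqrt T .
\end{equation}
Let $L_t=\sum_{s\le t}l_s(i_s)=\sum_{s\le t}\langle p_s^{j_s},\hat l_s\rangle$. Apply Lemma~\ref{lem:ftrl} to $W$, and then to $X$ and $Y$. On every sample path, for all $t\le\tau$, $\alpha\in[a/2,1/2]$, $P'\in\Omega_0$ and $P''\in\Omega$,
\begin{equation}\label{eq:path}
L_t\le(1-\alpha)\big(\hat L_t(P')+Z_X\big)+\alpha\big(\hat L_t(P'')+Z_Y\big)+Z_W .
\end{equation}
The event $\{t\le\tau\}$ is determined by $H_t$. So the total regret against a fixed $P_*\in\Omega$ is at most
\begin{equation}\label{eq:total}
\E\Big[L_\tau-\hat L_\tau(P_*)+G\cdot\one\{\text{the test in line~\ref{line:test} succeeds}\}\Big].
\end{equation}

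\emph{The bound on $\Reg_0$.} Let $P_*\in\Omega_0$. If the test succeeds, the quantity inside~\eqref{eq:total} is at most $0$. Otherwise it is at most $Z_X+aZ_Y/2+Z_W$, by~\eqref{eq:path} with $\alpha=a/2$ and $P'=P''=P_*$. Using~\eqref{eq:Z}, $M_0\le aM$ and $a\Lambda\le K$, we get $\Reg_0\le(4+2+2)\sqrt{aTMK}$.

\emph{The bound on $\Reg$.} Let $P_*\in\Omega$. The test did not succeed before round $\tau$, so some $P'\in\Omega_0$ has $\hat L_{\tau-1}(P')\le L_{\tau-1}+G$. Use~\eqref{eq:path} with this $P'$, with $P''=P_*$ and with $\alpha=1/2$. Rearranging gives
\[
L_{\tau-1}-\hat L_{\tau-1}(P_*)\le G+Z_X+Z_Y+2Z_W .
\]
Round $\tau$ adds at most $1$ to the left side. By~\eqref{eq:Z} and~\eqref{eq:total},
\[
\Reg\le10\sqrt{TMK}+4\sqrt{TM\Lambda}+5\sqrt T\le22\sqrt{TM\Lambda},
\]
where the last step uses $K\le2\Lambda$ and $M\Lambda\ge2$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

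We now show that Theorem~\ref{thm:upper} cannot be improved by more than a constant factor, even by a learner that is allowed to be unfair.

\begin{theorem}\label{thm:lower}
For all $M,K\ge2$ and every partition of the contexts, there is a distribution $q$ with the following property. Let $T\ge1$, $v\in[0,1/K]$, $a\in[M_0/M,1]$ and $A\ge1$. If a learner has $\Reg_0\le A\sqrt{aTMK}$ against every adversary, then against some adversary it has
\[
\Reg\ge\frac cA\min\big\{T,\sqrt{TM\Lambda}\big\},
\]
where $c>0$ is a universal constant. If $M_0=1$ and $M,K$ are even, $q$ can be taken uniform.
\end{theorem}

The proof uses two adversaries. The first charges the learner for every departure from a reference policy in $\Omega_0$. This limits additional exploration. It also stops the learner from moving its compulsory pulls to the contexts where they would be most informative, which the fairness constraint alone would allow.

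The second adversary adds a small bonus on a random set of context--arm pairs, and subtracts the learner's posterior expectation of that bonus. The learner then cannot tell the two adversaries apart at all. Marinov and Zimmert~\cite{marinov} also rely on making detection as hard as identification, using bounds in total variation. Centering at the posterior mean is analogous to the way the informed trader stays hidden in Kyle's model~\cite{kyle}.

Fix the learner for the rest of this section, and set
\[
B=A\sqrt{aTMK},\qquad
\varepsilon=\frac{2^{-29}}A\min\Big\{1,\sqrt{M\Lambda/T}\Big\},\qquad
\delta=\frac\varepsilon{512}.
\]

\subsection{Contexts and Comparators}

Let $S$ be a set of $\lfloor K/2\rfloor$ arms. If $M_0=1$, let $J$ be any set of $\lceil M/2\rceil$ contexts. If $M_0\ge2$, let $J$ be the complement of a smallest group. In both cases $M/2\le|J|<M$ and $K/3\le|S|\le K/2$. Let $q$ spread mass $1-|S|/K$ uniformly over $J$, and mass $|S|/K$ uniformly over the other contexts. Then
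\begin{equation}\label{eq:q}
\frac1{2|J|}\le q(j)\le\frac2M\qquad\text{for } j\in J .
\end{equation}

A \emph{cell} is a pair $e=(j,i)\in J\times S$. We write $q(e)=q(j)$ and $p(e)=p^j(i)$, and use the same shorthand for other arrays. Put
\[
n=\min\{|J|,|S|\},\qquad \pi=\frac1{8n}.
\]
Draw independent variables $\theta(e)\sim\mathrm{Bernoulli}(\pi)$, and call $e$ \emph{good} if $\theta(e)=1$. A comparator must exploit the good cells while remaining fair, even when $v=1/K$.

\begin{lemma}\label{lem:comparator}
There are policies $P_\theta$ that give every arm marginal probability exactly $1/K$, have $p_\theta(e)\le n/K$ for every cell, and satisfy
\[
\E\sum_eq(e)\,p_\theta(e)\,(\theta(e)-\pi)\ge\frac1{128}.
\]
There is also a reference policy $P_\circ\in\Omega_0$ with $p_\circ(e)=u$ for every cell.
\end{lemma}

\begin{proof}
Pack $J\times S$ with a grid of disjoint $n\times n$ squares. One of $|J|$ and $|S|$ equals $n$, so there are at least $|J||S|/(2n^2)$ squares. Call a good cell of a square \emph{isolated} if it is the only good cell in its row and column within that square. Set $p_\theta(e)=n/K$ on isolated cells and $p_\theta(e)=0$ on all other cells. This uses mass at most $|S|/K$ in each context of $J$. Spread the rest of that context's mass uniformly over the arms outside $S$.

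Let $b(i)=\sum_{j\in J}q(j)p_\theta^j(i)$. An arm $i\in S$ has at most $|J|/n$ isolated cells, so $b(i)\le1/K$. An arm $i\notin S$ has $b(i)\le q(J)/(K-|S|)=1/K$. For $j\notin J$, set
\[
p_\theta^j(i)=\frac{1/K-b(i)}{1-q(J)}.
\]
This is a distribution, and it makes every marginal equal to $1/K$.

A square has $n^2\pi(1-\pi)^{2n-2}$ isolated cells in expectation, and each has $\theta(e)-\pi=1-\pi$. Also $n^2\pi(1-\pi)^{2n-1}\ge3n/32$. By~\eqref{eq:q}, the expectation in the lemma is at least
\[
\frac1{2|J|}\cdot\frac nK\cdot\frac{|J||S|}{2n^2}\cdot\frac{3n}{32}=\frac{3|S|}{128K}\ge\frac1{128}.
\]

If $M_0=1$, let $P_\circ$ give probability $v$ to each arm of $S$ and spread the rest uniformly over the other arms, in every context. If $M_0\ge2$, let $P_\circ$ be $P_\theta$ with $\theta\equiv0$. This policy is constant on $J$ and on its complement, so it belongs to $\Omega_0$.
\end{proof}

\subsection{Adversarial Losses}

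Both adversaries draw the coordinates of $l_t$ as independent Bernoulli variables. In context $j$, the \emph{reference adversary} uses the means
\[
\mu_t^j(i)=\tfrac12+\delta\cdot\one\{p_t^j(i)>p_\circ^j(i)\},
\]
which are functions of $H_t$. We have $\langle p_t^j-p_\circ^j,\mu_t^j\rangle=\delta\sum_i(p_t^j(i)-p_\circ^j(i))_+$. Against this adversary, the assumption on $\Reg_0$ therefore gives
\begin{equation}\label{eq:budget}
\E\sum_{t=1}^T\sum_eq(e)\,\big(p_t(e)-u\big)_+\le\frac B\delta .
\end{equation}

Next define numbers $w_t(e)$, also functions of $H_t$. Start from $w_1(e)=\pi$. Suppose that cell $e=(j_t,i_t)$ is played in round $t$ and the loss $\ell\in\{0,1\}$ is observed. Writing $w=w_t(e)$ and $\mu=\mu_t(e)$, set
\begin{equation}\label{eq:update}
w_{t+1}(e)=w-\varepsilon w(1-w)\frac{\ell-\mu}{\mu(1-\mu)} .
\end{equation}
Cells that are not played keep their values. Since $\mu\in[1/2,5/8]$ and $\varepsilon\le1/8$, the step has size at most $w(1-w)/3$. In particular $w_t(e)\in(0,1)$ always.

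For each fixed $\theta$, the \emph{planted adversary} uses the mean
\[
\mu_t(e)-\varepsilon\big(\theta(e)-w_t(e)\big)\in[3/8,3/4]
\]
on each cell $e$. On all other pairs $(j,i)$ it uses $\mu_t^j(i)$.

\begin{lemma}\label{lem:hidden}
Draw $\theta$ at random and run the planted adversary. For every $t$, the history $H_t$ has the same law as under the reference adversary. Given $H_t$, the variables $\theta(e)$ are independent with means $w_t(e)$.
\end{lemma}

\begin{proof}
We use induction on $t$; the case $t=1$ is immediate. Given $H_t$, the pair $(j_t,i_t)$ is independent of $\theta$ and has the same law under both adversaries. If it is not a cell, the same is true of the observed loss.

If it is a cell $e$, the loss equals $1$ with conditional probability $\mu-\varepsilon(w-w)=\mu$, as under the reference adversary. The likelihood involves only $\theta(e)$, so the posterior remains a product and only one factor changes. By Bayes' rule, the new mean of $\theta(e)$ is
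\[
w\,\frac{\mu-\varepsilon(1-w)}{\mu}\quad\text{if }\ell=1,
\qquad
w\,\frac{1-\mu+\varepsilon(1-w)}{1-\mu}\quad\text{if }\ell=0 .
\]
Both expressions agree with~\eqref{eq:update}.
\end{proof}

From now on, expectations refer to the planted adversary with random $\theta$. By Lemma~\ref{lem:hidden}, inequality~\eqref{eq:budget} still holds, and each $w_t(e)$ is a martingale with mean $\pi$.

\subsection{How Fast the Posterior Moves}

A good cell keeps most of its bonus while $w_t(e)$ is small. The learner has two ways to move $w_t$. Pulls at rate up to $u$ are free, but they fall evenly on all cells. Further pulls can be aimed at promising cells, but they are limited by~\eqref{eq:budget}. We use a potential that accounts for the two kinds separately. With $z$ as in~\eqref{eq:Lambda}, let
\[
\kappa=\sqrt{1+z},\qquad \lambda=1+\ln\kappa,\qquad \gamma=\kappa\pi .
\]
Since $a\ge1/M$ and $Ku\le1$, we have $z\le\min\{K,M\}\le3n$. Thus $1\le\kappa\le2n$ and $\pi\le\gamma\le1/4$.

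\begin{lemma}\label{lem:variance}
For every $t\le T$,
\[
\sum_e\E\big(w_t(e)-\pi\big)^2\le\frac{20\,\varepsilon^2\pi}\lambda\Big(\frac{uTK}2+\frac{\kappa B}\delta\Big).
\]
\end{lemma}

\begin{proof}
Define $\phi$ on $(0,1]$ by $\phi(\pi)=\phi'(\pi)=0$ and
\[
\phi''(w)=\frac{\min\{w,\gamma\}}{w^2}.
\]
For $w\ge1/2$ we have $\phi'(w)=\ln\kappa+1-\gamma/w\ge\lambda/2$. Hence $\phi(1)\ge\lambda/4$. Taylor's formula reads
\[
\phi(w)=(w-\pi)^2\int_0^1(1-s)\,\phi''\big(\pi+s(w-\pi)\big)\,ds .
\]
The integral is nonincreasing in $w$ because $\phi''$ is. Comparing with $w=1$ gives
\begin{equation}\label{eq:phi}
\phi(w)\ge\frac\lambda4(w-\pi)^2\qquad\text{for all }w\in(0,1].
\end{equation}

Now condition on $H_s$ and on cell $e$ being played in round $s$, and let $w=w_s(e)$. The step~\eqref{eq:update} has mean zero and second moment at most $\varepsilon^2w^2/(\mu(1-\mu))\le\frac{64}{15}\varepsilon^2w^2$. It ends at a value of at least $2w/3$, so $\phi''\le\frac94\phi''(w)$ along the step. The expected increase of $\phi$ is therefore at most
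\[
\frac12\cdot\frac94\cdot\frac{64}{15}\,\varepsilon^2\min\{w,\gamma\}\le5\varepsilon^2\min\{w,\gamma\}.
\]
Given $H_s$, cell $e$ is played with probability $q(e)p_s(e)$, and
\[
p_s(e)\min\{w_s(e),\gamma\}\le u\,w_s(e)+\gamma\,\big(p_s(e)-u\big)_+ .
\]
We have $\E\sum_eq(e)w_s(e)=q(J)|S|\pi\le K\pi/2$. Summing over $s<t$ and using~\eqref{eq:budget},
\[
\sum_e\E\,\phi(w_t(e))\le5\varepsilon^2\Big(\frac{uTK\pi}2+\frac{\gamma B}\delta\Big).
\]
The claim follows from~\eqref{eq:phi} and $\gamma=\kappa\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each $P_\theta$ belongs to $\Omega$. The expected regret against $P_\theta$ in round $t$ is
\[
\E\sum_jq(j)\inner{p_t^j-p_\theta^j,\mu_t^j}
+\varepsilon\,\E\sum_eq(e)\big(p_\theta(e)-p_t(e)\big)\big(\theta(e)-w_t(e)\big).
\]
The first term is at least $-\delta$. In the second term, the part involving $p_t(e)$ vanishes, because $p_t(e)$ is a function of $H_t$ and $\E[\theta(e)\mid H_t]=w_t(e)$. By Lemma~\ref{lem:comparator}, the regret in round $t$ is thus at least
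\begin{equation}\label{eq:round}
\varepsilon\Big(\frac1{128}-\rho_t\Big)-\delta,
\qquad\text{where }\rho_t=\E\sum_eq(e)\,p_\theta(e)\,\big(w_t(e)-\pi\big).
\end{equation}
The numbers $q(e)p_\theta(e)$ sum to at most $1$, and each is at most $2n/(MK)$. Their squares therefore sum to at most $2n/(MK)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:variance} give
\[
\rho_t^2\le\frac{5\varepsilon^2}{M\lambda}\Big(\frac{uT}2+\frac{\kappa B}{K\delta}\Big)
\le2^{-58}\cdot\frac{5u\Lambda}{2\lambda}+2^{-29}\cdot\frac{2560\,\kappa\sqrt{a\Lambda/K}}{\lambda},
\]
where the second step substitutes the values of $\varepsilon$, $\delta$ and $B$.

By~\eqref{eq:Lambda}, $u\Lambda\le2\ln(1+z)=4(\lambda-1)$. Since $a\Lambda\le K$ and $za/K\le u$, we also have
\[
\kappa^2\,\frac{a\Lambda}K=\frac{a\Lambda}K+\frac{za}K\,\Lambda\le1+u\Lambda\le4\lambda^2 .
\]
Hence $\rho_t^2\le10\cdot2^{-58}+5120\cdot2^{-29}\le2^{-16}$, and~\eqref{eq:round} is at least
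\[
\varepsilon\Big(\frac1{128}-\frac1{256}-\frac1{512}\Big)=\frac\varepsilon{512}.
\]
The total regret, averaged over $\theta$, is at least $\varepsilon T/512$. The planted adversary for some fixed $\theta$ attains at least this average. This proves the theorem with $c=2^{-38}$.
\end{proof}

\subsection{How Fairness Affects the Trade-off}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with the trivial bound $\Reg\le T$, give the following characterization.

\begin{corollary}\label{cor:main}
Let $M,K\ge2$, $T\ge1$, $v\in[0,1/K]$ and $a\in[M_0/M,1]$. Among fair learners that guarantee $\Reg_0\le8\sqrt{aTMK}$, the optimal value of $\Reg$, in the worst case over $q$ and the adversary, is $\Theta\big(\min\{T,\sqrt{TM\Lambda(u,a)}\}\big)$.
\end{corollary}

For $u>0$, inequality~\eqref{eq:Lambda} shows that $\Lambda$ is of order $u^{-1}\ln(1+\min\{K,Ku/a\})$. For $u=0$ it equals $K/a$. Table~\ref{tab} lists the resulting rates at the smallest budget. Budgets beyond $a=1$ give no further gain: since $\Reg\ge\Reg_0$, the case $a=1$ implies that every learner has worst-case regret $\Omega(\min\{T,\sqrt{TMK}\})$.

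\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Baseline & Fairness level & Order of the optimal $\Reg$\\
\midrule
Context-free & $0\le v\le1/(MK)$ & $M\sqrt{TK}$\\[3pt]
Context-free & $1/(MK)\le v\le1/(2K)$ & $\sqrt{(TM/v)\ln(1+\min\{K,vMK\})}$\\[3pt]
Context-free & $1/(2K)\le v\le1/K$ & $\sqrt{TMK\ln\min\{M,K\}}$\\[3pt]
$M_0\ge2$ groups & $0\le v\le1/K$ & $M\sqrt{TK/M_0}$\\
\bottomrule
\end{tabular}
\caption{Optimal regret subject to $\Reg_0=O(\sqrt{TM_0K})$. Each entry is capped at $T$.}
\label{tab}
\end{table}

\section{Unknown Context Distributions}\label{sec:unknown}

When $q$ is unknown, Chen et al.~\cite{chen} allow a small average shortfall from the fairness constraint,
\[
\mathrm{Vio}=\E\Bigg[\frac1T\sum_{t=1}^T\Big(v-\min_i\sum_jq(j)p_t^j(i)\Big)_+\Bigg].
\]
Theorem~\ref{thm:lower} still applies, because it does not require the learner to be fair. For the context-free baseline, the upper bound carries over by their method of relaxing an empirical constraint.

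Let $\hat q_s$ be the empirical distribution of $j_1,\dots,j_s$, and let $r_s=\sqrt{(M\ln2+2\ln T)/(2s)}$. Define the shrinking sets
\[
\Omega^t=\Big\{P:\ \sum_j\hat q_s(j)p^j(i)\ge v-r_s\ \text{ for all } i\in[K]\text{ and }1\le s<t\Big\}.
\]
When $M_0=1$, the set $\Omega_0$ does not depend on $q$ and is contained in every $\Omega^t$.

\begin{theorem}
Let $M_0=1$, and run Algorithm~\ref{alg} with $\Omega^t$ in place of $\Omega$ in round $t$. Then
\[
\Reg_0\le8\sqrt{aTMK},\qquad
\Reg\le22\sqrt{TM\Lambda}+1,\qquad
\mathrm{Vio}=O\Big(\sqrt{(M+\ln T)/T}\Big).
\]
\end{theorem}

\begin{proof}
Apply Hoeffding's inequality to every subset of $[M]$ and every $s\le T$. With probability at least $1-1/T$, each $\hat q_s$ is within $r_s$ of $q$ in total variation. On this event $\Omega\subseteq\Omega^t$ for all $t$. Since $P_t\in\Omega^t$, the shortfall in round $t\ge2$ is then at most $2r_{t-1}$. Summing gives the bound on $\mathrm{Vio}$.

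Fix $P_*\in\Omega$, and let $\sigma$ be the last round $t\le T$ with $P_*\in\Omega^t$. The event $\{t\le\sigma\}$ is determined by $H_t$, and Lemma~\ref{lem:ftrl} allows shrinking sets. The proof of Theorem~\ref{thm:upper}, with both phases stopped at $\sigma$, therefore bounds the regret against $P_*$ over the first $\sigma$ rounds. If $P_*\in\Omega_0$, then $\sigma=T$ always. Otherwise the remaining rounds contribute at most $T\Pr(\sigma<T)\le1$.
\end{proof}

\section{Discussion}

A context-free fair policy must try every user in every context. A learner can use these trials to test whether contexts matter, at no cost relative to that policy. A fair policy that distinguishes two groups of contexts can meet a user's entire quota in one group, and need never try that user in the other. This is why $v$ enters Corollary~\ref{cor:main} when $M_0=1$ and drops out when $M_0\ge2$. The comparison concerns regret only, since raising $v$ also restricts the comparators and may increase the total loss.

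The free trials cannot be aimed at promising users, and this explains the logarithm. Our second phase, run alone, has regret $3\sqrt{TMK}$, so the factor $\sqrt{\ln K}$ in~\cite{chen} is avoidable when $\Reg$ is the only objective. For $M\ge K$ and $v\ge1/(2K)$, it becomes necessary once the learner must also keep $\Reg_0=O(\sqrt{TK})$.

\medskip
\noindent\textbf{Future Directions.}
Our lower bound uses losses that react to the history, as the model of~\cite{chen} permits. We make no claim that it holds for oblivious or stochastic losses, where the trade-off may be better. We have also not treated budgets below $\sqrt{TM_0K}$, which become attainable for context-free baselines as $v$ approaches $1/K$. The constants are far from optimized, so the results describe growth rates and do not predict behavior with two users and two contexts.

\medskip
\noindent\textbf{Conclusion.}
The cost of using contexts while protecting a context-free baseline is governed by the single quantity $\sum_{i\le K}1/(a+iv)$. With at least as many contexts as users and a fairness level of order $1/K$, a learner can keep the guarantee of Fair CB and also match the context-free rate. No learner that matches that rate can improve the guarantee by more than a constant factor.

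\end{document}
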